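# Latent Tensor Decomposition without Incoherence: Stability, Approximation and Estimation for the Partition Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent approach models a tensor as a mixture of components, each of low rank in one unfolding. Its analysis has relied on incoherence assumptions, because large components can cancel. We show that cancellation can always be avoided when all unfoldings are allowed. The smallest total rank of a mixture is then the partition rank. Every $K$-way tensor of partition rank $r$ is a mixture of total rank $O_K(r)$ whose components carry at most twice its energy. Hence its latent Schatten 1-norm is at most $O_K(\sqrt r)$ times its Frobenius norm, in every dimension. We also prove an Eckart–Young theorem: for an arbitrary tensor, a deterministic polynomial-time algorithm finds a mixture of total rank $O_K(r/\epsilon)$ whose error is within a factor $1+\epsilon$ of the best at partition rank $r$. These results give polynomial-time denoising at the minimax rate, tensor completion, and recovery from an order-optimal number of measurements. None of the bounds involves incoherence between components, condition numbers or logarithmic factors.

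## 1 Introduction

Low-rank decomposition is a basic tool for multi-way data such as neural recordings and image collections. For matrices, the singular value decomposition (SVD) does three things at once. It splits a matrix into parts that do not cancel, it finds the best approximation of each rank, and it removes noise at the optimal rate. For tensors, each of these is a separate problem.

The *latent approach* of Tomioka et al. (2011) writes a tensor as a mixture of components that are each low-rank in one mode. Tomioka and Suzuki (2013) bounded its error by the sum of the ranks of the components. The smallest such sum, which defines their *latent rank*, later appeared in combinatorics as the *slice rank* (Sawin and Tao, 2016).

With four or more modes, one can also unfold a tensor along groups of modes (Mu et al., 2014). If every unfolding may carry a component, the smallest total rank is the *partition rank* (Naslund, 2020). It is at most the slice rank, the CP rank, and each of the Tucker and tensor-train ranks. Two obstacles have stood in the way of a statistical theory for this model.

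The first is cancellation. A small tensor can be a sum of huge components, and such a decomposition says little about its correlation with noise. Tomioka and Suzuki exclude this by an incoherence assumption, and Li et al. (2020) impose a condition of the same kind for general rearrangements. We show that the components can always be chosen again, with a constant factor more rank, so that they are no larger than their sum up to a constant.

The second is computation. The partition rank is NP-hard to compute already for three-way tensors (Bläser et al., 2021). Approximation guarantees are available for Tucker and tensor-train ranks (De Lathauwer et al., 2000; Oseledets, 2011), and for the CP rank with a polynomial increase in rank (Song et al., 2019). We give one for the partition rank with a linear increase.

The closest earlier results are of three kinds.

- Cohen and Moshkovitz (2023) construct partition rank decompositions of linear size from points of an algebraic variety. They do not control norms or noise.
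- Derksen (2020) approximates the slice rank by rescaling single modes, and Doğan et al. (2026) compute his quantity efficiently. These methods concern single-mode unfoldings.
- Sheshadri (2026, §20.2) removes a large cancelling summand at the cost of a factor of order $r\sqrt N$, where $N$ is the number of entries. Approximation with restricted families of unfoldings is studied in arXiv:2612.31998.

Our proofs rest on one nonconvex objective, all of whose approximate stationary points are good.

Section 2 gives the definitions and Section 3 the main results. Section 4 describes the objective and the algorithm, and Section 5 concludes. The longer proofs are in the appendix.

## 2 Latent ranks and latent norms for tensors

Fix $K\ge3$ and write $[K]=\{1,\dots,K\}$. Let $V_i=\mathbb R^{n_i}$, $V_S=\bigotimes_{i\in S}V_i$, $N=\prod_i n_i$ and $n=\min_i n_i$. The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line. Running times refer to rational input and fixed $K$.

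### 2.1 Mixtures and the partition rank

The unfolding $W_{(S)}$ of $W\in V_{[K]}$ is the matrix whose rows are indexed by the modes in $S$ and whose columns are indexed by the other modes. Let $\mathcal S$ be the family of nonempty subsets of $[K-1]$. It lists each unfolding once, up to transposition.

A *mixture* is an expression $W=\sum_{S\in\mathcal S}W^{(S)}$. Its *total rank* is $\sum_S\operatorname{rank}W^{(S)}_{(S)}$. The partition rank $\operatorname{pr}(W)$ is the least total rank of a mixture equal to $W$. For an integer $r\ge1$, put

$$\operatorname{opt}_r(Y)=\inf\{\|Y-W\|_F:\operatorname{pr}(W)\le r\}.$$

### 2.2 Latent Schatten norms

Over all unfoldings, the latent Schatten 1-norm and its dual are

$$\|W\|_{\overline{S_1/1}}=\inf_{\sum_SW^{(S)}=W}\sum_S\|W^{(S)}_{(S)}\|_{S_1},\qquad \|G\|_{\underline{S_\infty/\infty}}=\max_S\|G_{(S)}\|_{S_\infty}.$$

Call a tensor *$r$-simple* if one of its unfoldings has rank at most $r$. The largest inner product of $G$ with an $r$-simple tensor of unit Frobenius norm is

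$$\|G\|_{(r)}=\max_S\Big(\sum_{i\le r}\sigma_i^2(G_{(S)})\Big)^{1/2}\le\sqrt r\,\|G\|_{\underline{S_\infty/\infty}}.$$

This is a norm, and $\|G\|_{(k)}\le\sqrt{k/r}\,\|G\|_{(r)}$ for $k\ge r$.

## 3 Main theoretical results

We first remove cancellation and then treat approximation. Next we give a deterministic bound for estimation and apply it to random noise and random sampling. Finally we compare with the earlier bound and discuss the choice of unfoldings.

### 3.1 Stability

**Theorem 1.** *If $\operatorname{pr}(W)\le r$, then $W$ is a mixture of total rank at most $Cr$ with*

$$\sum_{S\in\mathcal S}\|W^{(S)}\|_F^2\le2\|W\|_F^2.$$

The proof is in Appendix D. For $K=3$ the statement is elementary, because projections acting on different modes commute. For $K\ge4$, unfoldings such as $\{1,2\}$ and $\{2,3\}$ cross, and that argument fails.

**Corollary 1.** *There is a constant $\Lambda\ge1$, depending only on $K$, such that every $W$ with $\operatorname{pr}(W)\le r$ is a sum of $r$-simple tensors $X_t$ with $\sum_t\|X_t\|_F\le\Lambda\|W\|_F$. In particular, for every $G$,*

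$$\langle W,G\rangle\le\Lambda\|W\|_F\|G\|_{(r)},\qquad \|W\|_{\overline{S_1/1}}\le\Lambda\sqrt r\,\|W\|_F.\tag{1}$$

*Proof.* Use the SVD to split each component in Theorem 1 into orthogonal pieces of rank at most $r$. There are at most $C$ pieces in all. Apply the Cauchy–Schwarz inequality. ∎

Thus mixtures, however strongly they cancel, correlate with a given tensor only a constant factor better than one truncated SVD does. The second inequality extends Lemma 2 of Tomioka and Suzuki (2013) from the smallest mode rank to the partition rank.

### 3.2 Approximation

**Theorem 2.** *Given any tensor $Y$, an integer $r\geq1$ and $\epsilon,\eta\in(0,1]$, a deterministic algorithm computes a mixture $\hat W$ of total rank at most $Cr/\epsilon$ with*

$$\|Y-\hat W\|_F\le(1+\epsilon)\operatorname{opt}_r(Y)+\eta.$$

*Its running time is polynomial in the input length, $1/\epsilon$ and $\log(1/\eta)$.*

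The proof is in Appendix E.

### 3.3 Deterministic bound

Suppose we observe $y=\mathfrak X(W^*)+\xi$, where $\mathfrak X$ is a known linear map, $\operatorname{pr}(W^*)\le r$, and $\xi$ is arbitrary. We need restricted isometry only for simple tensors:

$$|\langle\mathfrak X(X),\mathfrak X(X')\rangle-\langle X,X'\rangle|\le\delta\|X\|_F\|X'\|_F\quad\text{for all $r$-simple }X,X'.\tag{2}$$

**Theorem 3.** *There is $\delta>0$, depending only on $K$, for which the following holds under (2). Given $y,\mathfrak X,r,\eta$, a deterministic algorithm computes a mixture $\hat W$ of total rank at most $Cr$ with*

$$\|\hat W-W^*\|_F\le C\|\mathfrak X^*(\xi)\|_{(r)}+\eta\le C\sqrt r\,\|\mathfrak X^*(\xi)\|_{\underline{S_\infty/\infty}}+\eta.$$

*Its running time is polynomial in the input length and $\log(1/\eta)$.*

The proof is in Appendix F.

### 3.4 Gaussian noise and random sampling

**Corollary 2.** *Let $\operatorname{pr}(W^*)\le r\le n$. Polynomial-time estimators achieve the following.*

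*(a) Denoising. If every entry is observed with independent $\mathcal N(0,\sigma^2)$ noise, then*

$$\frac1N\mathbb E\|\hat W-W^*\|_F^2\le C\sigma^2\frac rn.$$

*(b) Completion. Let $Y$ have independent entries in $[-\beta,\beta]$ and mean $W^*$. If each entry is revealed independently with probability $p\ge1/n$, then*

$$\frac1{\sqrt N}\mathbb E\|\hat W-W^*\|_F\le C\beta\sqrt{\frac r{pn}}.$$

*(c) Linear measurements. Let $\mathfrak X$ have $m\ge CrN/n$ rows of independent $\mathcal N(0,1/m)$ entries, and let $\xi\sim\mathcal N(0,\sigma^2I)$ be independent of it. With probability at least $1-Ce^{-cN/n}$, simultaneously for all such $W^*$,*

$$\|\hat W-W^*\|_F\le C\sigma\sqrt{rN/n}+\eta.$$

The proof is in Appendix G.

The tensors supported on $r$ slices of the shortest mode form a subspace of dimension $rN/n$ inside the model. So every estimator has worst-case risk at least $\sigma^2r/n$ in (a), and noiseless recovery in (c) requires $m\ge rN/n$. Both results are therefore optimal up to the constant.

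### 3.5 Comparison with the earlier bound

For additive noise $E$ and single-mode components of total rank $r$, Tomioka and Suzuki (2013) obtain a squared error of order

$$r\big(\|E\|_{\underline{S_\infty/\infty}}+\alpha\big)^2.$$

Their norm ranges over single modes, and $\alpha$ bounds the spectral norm of each component in the other modes. This term grows with the signal and does not vanish with the noise. Theorem 3 has no such term and covers all unfoldings. For Gaussian noise, the additional unfoldings cost only a constant factor.

### 3.6 Discussion on the choice of unfoldings

Theorem 1 may use unfoldings that the original mixture did not use. This is necessary.

Hrubeš (2024) constructed identities $(\sum_{i\le n}x_i^2)(\sum_{i\le n}y_i^2)=\sum_{t\le m}f_t(x,y)^2$ with complex bilinear forms $f_t$ and $m=O(n^{1.62})$. Polarize in $x$ and in $y$, and take real parts. This expresses the four-way tensor $W=\langle x_1,x_3\rangle\langle x_2,x_4\rangle$ as a mixture of total rank $O(n^{1.62})$ on the unfoldings $\{1,2\}$ and $\{2,3\}$.

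Both of these unfoldings of $W$ are permutation matrices. So any mixture $W=W'+W''$ of total rank $k$ on them satisfies

$$n^2=\langle W,W\rangle\le\sqrt k\,(\|W'\|_F+\|W''\|_F).$$

For $k=O(n^{1.62})$, some component must exceed $\|W\|_F=n$ by a factor $\Omega(n^{0.19})$.

## 4 The algorithm

### 4.1 The objective

Fix $Y$, $r$ and a precision $\nu>0$. The variables are positive semidefinite matrices $\Gamma_S$ on $V_S$, for $S\in\mathcal S$. Let $\mathcal S^+=\mathcal S\cup\{[K]\}$, and fix $\Gamma_{[K]}=\operatorname{vec}(Y)\operatorname{vec}(Y)^\top/\nu^2$. For $S\subseteq[K]$, define

$$\Sigma_S=\sum_{\{R_1,\dots,R_m\}}\Gamma_{R_1}\otimes\cdots\otimes\Gamma_{R_m}\otimes I.$$

The sum runs over all families of pairwise disjoint members of $\mathcal S^+$ contained in $S$, including the empty family. The identity acts on the remaining modes of $S$. For $S\in\mathcal S^+$, put

$$L_S=\Sigma_S-\Gamma_S\succeq I,\qquad\Psi_S=\log\det\Sigma_S-\log\det L_S\ge0.$$

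Write $L=L_{[K]}=\Sigma_{[K-1]}\otimes I$. We seek to decrease

$$\Phi=\sum_{S\in\mathcal S^+}w_S\Psi_S=\log\Big(1+\frac{\langle Y,L^{-1}Y\rangle}{\nu^2}\Big)+\sum_{S\in\mathcal S}w_S\Psi_S.$$

The weights are $w_{[K]}=1$ and

$$w_S=r^{-1}a^{-2^{K-1-|S|}}\qquad(S\in\mathcal S),$$

where $a\ge1$ is a large constant depending only on $K$.

One can view $L$ as the covariance of a Gaussian model for $Y$. The penalty $\Psi_S$ charges $\Gamma_S$ only for what smaller groups of modes do not already explain. The objective is related to the log-det heuristic (Fazel et al., 2003) and, when only singletons are used, to tensor scaling (Bürgisser et al., 2018).

### 4.2 Balanced points

For $S\in\mathcal S^+$ and $R\in\mathcal S$ with $R\subsetneq S$, define

$$D_S=L_S^{-1}-\Sigma_S^{-1},\qquad s_S=\operatorname{tr}(D_SL_S)=\operatorname{tr}(\Sigma_S^{-1}\Gamma_S),$$

$$M_R^S=\Sigma_R^{1/2}\operatorname{tr}_{S\setminus R}\!\big[D_S(I\otimes\Sigma_{S\setminus R})\big]\Sigma_R^{1/2},\qquad M_R=\sum_{S\supsetneq R}\frac{w_S}{w_R}M_R^S.$$

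Here $\operatorname{tr}_{S\setminus R}$ is the partial trace, and all these matrices are positive semidefinite. Every term of $\Sigma_R\otimes\Sigma_{S\setminus R}$ occurs in $L_S$, so

$$\Sigma_R\otimes\Sigma_{S\setminus R}\preceq L_S,\qquad\operatorname{tr}M_R^S\le s_S.\tag{3}$$

Call $\Gamma$ *balanced* if, for every $R\in\mathcal S$,

$$M_R\preceq3I\qquad\text{and}\qquad s_R\le2\operatorname{tr}M_R+2.$$

The algorithm starts from $\Gamma_R=0$ for all $R\in\mathcal S$. Until the point is balanced, it applies one of two moves.

- **Grow.** For a unit vector $u$ with $u^\top M_Ru\ge2$, add $\Sigma_R^{1/2}uu^\top\Sigma_R^{1/2}$ to $\Gamma_R$.
- **Shrink.** If $s_R\ge2\operatorname{tr}M_R+1$, halve $\Gamma_R$.

**Lemma 1.** *Each move decreases $\Phi$ by at least $w_R/4$. Hence a balanced point is reached within $Cr\log(2+\|Y\|_F/\nu)$ moves. Moreover, $\Phi$ has a minimizer. Every minimizer is balanced and satisfies $\operatorname{rank}\Gamma_R\le\operatorname{tr}M_R$ for all $R\in\mathcal S$.*

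The proof is in Appendix A.

**Lemma 2.** *There is $b$, depending on $K$ but not on $a$, such that every balanced point satisfies $s_R,\operatorname{tr}M_R\le b/w_R$ for all $R\in\mathcal S$. For $R\subsetneq S\in\mathcal S$, it also satisfies*

$$\|M_R^S\|_{S_\infty}\le3/a,\qquad\|M_R^S\|_F^2\le3br,$$

*and for all $R\in\mathcal S$ it satisfies $\|M_R^{[K]}\|_F^2\le3/(ar)$.*

*Proof.* We have $s_{[K]}\le1$. By (3), $w_R\operatorname{tr}M_R\le\sum_{S\supsetneq R}w_Ss_S$. Balance gives $w_Rs_R\le2w_R\operatorname{tr}M_R+2$. Downward induction on $|R|$ proves the first claim.

Balance also gives $\|M_R^S\|_{S_\infty}\le3w_R/w_S$, so $\|M_R^S\|_F^2\le3w_Rs_S/w_S$. Now use $w_R\le1/(ar)$ for all $R\in\mathcal S$, and $w_R\le rw_S^2$ for $R\subsetneq S\in\mathcal S$. ∎

The next lemma is the core of the paper. It says that every balanced point competes with every tensor of partition rank $r$.

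**Lemma 3.** *If $a$ is large enough in terms of $K$, every balanced point satisfies*

$$\langle Y,L^{-1}Y\rangle^{1/2}\le\max\{\nu,\ 2\operatorname{opt}_r(Y)\}.$$

The proof is in Appendices B and C.

## 5 Conclusion

Up to constants depending on the order, mixtures over all unfoldings share the three properties of the SVD listed in the introduction. They can be chosen without cancellation, they can be computed nearly optimally, and they can be estimated at the minimax rate.

The results are theoretical, and we report no experiments. The constants from our proofs are at least doubly exponential in $K$. Our estimator is iterative, and we do not claim the same rates for a single minimization of the latent Schatten norm.

# Supplementary material

## A Proof of Lemma 1

With $B=\Gamma_S^{1/2}$, the determinant and Woodbury identities give

$$\Psi_S=\log\det(I+BL_S^{-1}B),\qquad D_S=L_S^{-1}B(I+BL_S^{-1}B)^{-1}BL_S^{-1}.\tag{4}$$

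By concavity of $\log\det$, replacing $L_S$ by $L'$ changes $\Psi_S$ by at most

$$\operatorname{tr}\big[L_SD_SL_S(L'^{-1}-L_S^{-1})\big].\tag{5}$$

A move at $R$ affects only the terms $\Psi_S$ with $S\supseteq R$. For $S\supsetneq R$, the matrix $L_S$ is affine in $\Gamma_R$, with linear part $\Gamma_R\otimes\Sigma_{S\setminus R}$. For $0\preceq\Theta\preceq I$, put

$$\Delta=\Sigma_R^{1/2}\Theta\Sigma_R^{1/2}\otimes\Sigma_{S\setminus R}.$$

Then $0\preceq\Delta\preceq L_S$ by (3), and $\operatorname{tr}(D_S\Delta)=\operatorname{tr}(M_R^S\Theta)$.

*Grow.* Here $\Theta=uu^\top$ and $L'=L_S+\Delta$. Since $(1+t)^{-1}-1\le-t/2$ on $[0,1]$, expression (5) is at most $-\frac12\operatorname{tr}(D_S\Delta)$. The term $\Psi_R$ increases by $\log2$. So $\Phi$ changes by at most

$$w_R\big(\log2-\tfrac12u^\top M_Ru\big)\le-w_R/4.$$

*Shrink.* Here $\Theta=\Theta_R:=\Sigma_R^{-1/2}\Gamma_R\Sigma_R^{-1/2}$ and $L'=L_S-\Delta/2$. Since $(1-t/2)^{-1}-1\le t$ on $[0,1]$, expression (5) is at most $\operatorname{tr}M_R^S$. The term $\Psi_R$ changes by $\log\det(I-\Theta_R/2)\le-s_R/2$. So $\Phi$ changes by at most

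$$w_R(\operatorname{tr}M_R-s_R/2)\le-w_R/2.$$

The bound on the number of moves follows, since $\Phi\ge0$ and its initial value is $\log(1+\|Y\|_F^2/\nu^2)$.

On a sublevel set of $\Phi$, each $\Psi_S$ is bounded. Since $\Gamma_S\preceq e^{\Psi_S}L_S$, induction on $|S|$ shows that each $\Gamma_S$ is bounded. So a minimizer exists. It is balanced, because no move can be available there.

The gradient of $\Phi$ in $\Gamma_R$ is $w_R\Sigma_R^{-1/2}(I-M_R)\Sigma_R^{-1/2}$. At a minimizer it is positive semidefinite and orthogonal to $\Gamma_R$. Thus $(I-M_R)\Theta_R=0$. The matrix $M_R\succeq0$ therefore has the eigenvalue $1$ with multiplicity at least $\operatorname{rank}\Gamma_R$. ∎

## B A polynomial model

We turn a balanced point into a system of polynomial equations with small contractions. De and Servedio (2014) use a related regularity notion for Gaussian polynomials, with a far larger number of polynomials.

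Introduce a vector of variables $x_i\in V_i$ for each $i\in[K]$, and $z_S\in V_S$ for each $S\in\mathcal S$. Their coordinates have *supports* $\{i\}$ and $S$, respectively. Let $\mathcal F_S$ be the span of the monomials whose variables have supports that partition $S$, with $\mathcal F_\emptyset=\mathbb R$. Declare these monomials orthonormal. We identify $V_S$ with the multilinear forms in $x$ inside $\mathcal F_S$.

For $R\subseteq S$, multiplication embeds $\mathcal F_R\otimes\mathcal F_{S\setminus R}$ isometrically in $\mathcal F_S$. For $f\in\mathcal F_S$, let $f_R$ be its component in this subspace, viewed as a matrix with rows indexed by the monomials of $\mathcal F_R$.

Let $\phi$ be the substitution that fixes $x$ and sends $\langle e,z_S\rangle$ to the form $\Gamma_S^{1/2}e\in V_S$. It restricts to linear maps $\phi_S:\mathcal F_S\to V_S$. For $S\in\mathcal S^+$, let $\mathcal F_S^\circ$ be the span of the monomials of $\mathcal F_S$ other than the coordinates of $z_S$, and let $\psi_S$ be the restriction of $\phi_S$ to it. In particular $\psi_{[K]}=\phi_{[K]}$. The definition of $\Sigma_S$ says exactly that

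$$\phi_S\phi_S^\top=\Sigma_S\quad(S\ne[K]),\qquad\psi_S\psi_S^\top=L_S.$$

For $S\in\mathcal S$, define the space of *relations*

$$\mathcal R_S=\big\{\langle e,z_S\rangle-\psi_S^\top L_S^{-1}\Gamma_S^{1/2}e:\ e\in V_S\big\}\subseteq\ker\phi_S,$$

and choose an orthonormal basis $\mathcal B_S$ of it. For the top level, put

$$\tau^2=\nu^2+\langle Y,L^{-1}Y\rangle,\qquad g=\phi_{[K]}^\top L^{-1}Y/\tau,\qquad\mathcal B_{[K]}=\{g\}.$$

**Lemma 4.** *Let $R\in\mathcal S$ and $R\subsetneq S\in\mathcal S^+$.*

1. *$\ker\phi_{[K]}=\sum_{T\in\mathcal S}\mathcal R_T\otimes\mathcal F_{[K]\setminus T}$.*
2. *$\mathcal B_S$ is orthogonal to $\mathcal R_R\otimes\mathcal F_{S\setminus R}$.*
3. *The matrix $\rho_R^S=\sum_{f\in\mathcal B_S}f_Rf_R^\top$ has the same nonzero eigenvalues as $M_R^S$.*

*Proof.* (1) Modulo the relations, each $z$-variable can be replaced by a polynomial in $x$ and in $z$-variables of smaller support. So each element of $\mathcal F_{[K]}$ is congruent to an element of $V_{[K]}$, on which $\phi$ is the identity.

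(2) The stated subspace lies in $\ker\psi_S\subseteq\mathcal F_S^\circ$. The component in $\mathcal F_S^\circ$ of each $f\in\mathcal B_S$ lies in the range of $\psi_S^\top$.

(3) The parametrization of $\mathcal R_S$ by $e$ has Gram matrix $I+\Gamma_S^{1/2}L_S^{-1}\Gamma_S^{1/2}$. By (4), the compression of $\sum_{f\in\mathcal B_S}ff^\top$ to $\mathcal F_S^\circ$ is therefore $\psi_S^\top D_S\psi_S$. For $S=[K]$, the same identity follows from the Sherman–Morrison formula.

On $\mathcal F_R\otimes\mathcal F_{S\setminus R}$, the map $\psi_S$ equals $\phi_R\otimes\phi_{S\setminus R}$. Taking the partial trace gives

$$\rho_R^S=\phi_R^\top\operatorname{tr}_{S\setminus R}\big[D_S(I\otimes\Sigma_{S\setminus R})\big]\phi_R.$$

Finally use $\phi_R\phi_R^\top=\Sigma_R$. ∎

## C Proof of Lemma 3

Let $\operatorname{pr}(W)\le r$. We construct a random point at which $W$ and all relations vanish, while $g$ remains large. The use of a martingale confined to a variety follows Klartag (2018). In this appendix, the constants $C$ do not depend on $a$. For a random matrix, write $\|X\|_2^2=\mathbb E\|X\|_F^2$.

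**The random point.** Let block $j$ consist of the variables whose support has largest element $j$, and let $\nabla_j$ be the gradient in that block. A polynomial in $\mathcal F_S$ is affine in each block, linear in block $\max S$, and independent of later blocks.

Let $A_j$ be the matrix with columns $\nabla_jf$, for $f\in\mathcal B_S$ and $\max S=j$. It depends only on blocks before $j$. In particular $A_K=\nabla_Kg$.

Write $W=\sum_{t\le r}p_tq_t$, where $p_t\in V_{S_t}$ and $S_t\in\mathcal S$. Let $\zeta=(\zeta_1,\dots,\zeta_K)$ assign independent uniform signs to all variables. Define successively

$$\tilde\zeta_j=(I-P_j)\zeta_j.$$

For $j<K$, the matrix $P_j$ is the orthogonal projection onto the span of the columns of $A_j(\tilde\zeta)$ and the vectors $\nabla_jp_t(\tilde\zeta)$ with $\max S_t=j$. We set $P_K=0$. Each $P_j$ depends only on $\zeta_{<j}$. By construction, $W$ and all relations vanish at $\tilde\zeta$. Below, polynomials without an argument are evaluated at $\zeta$.

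Given $\zeta_{<j}$, the vector $\tilde\zeta_j$ has mean zero and covariance at most $I$. Let $F$ be vector-valued and affine in each block. Replacing $\tilde\zeta_j$ by $\zeta_j$, starting with the last block, gives

$$\|F(\tilde\zeta)\|_2\le\|F(\zeta)\|_2.\tag{6}$$

Let $\nabla_jF$ be the matrix with one column for each entry of $F$. We have the telescoping identity

$$F(\zeta)-F(\tilde\zeta)=\sum_j\nabla_jF(\zeta_{<j},\tilde\zeta_{>j})^\top P_j\zeta_j.$$

In the $j$th term, condition on $\zeta_{\le j}$ and apply the argument for (6) to the later blocks. Then average over $\zeta_j$. This yields

$$\|F(\zeta)-F(\tilde\zeta)\|_2\le\sum_j\|P_j\nabla_jF\|_2.\tag{7}$$

**Moment bounds.** Put $\gamma_l=\sqrt r$ for $l<K$, and $\gamma_K=(ar)^{-1/2}$. Lemmas 2 and 4 give $\|\rho_R^S\|_F\le C\gamma_{\max S}$. For $j<l\le K$, write $X_{jl}=\nabla_jA_l$. We claim that

$$\|A_j^\top A_j-I\|_2\le C\sqrt r,\qquad\|A_j^\top X_{jl}\|_2^2\le C\sqrt r\,\gamma_l,\qquad\|X_{jl}X_{jl}^\top\|_2\le C\gamma_l.\tag{8}$$

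Define a linear map $\mu$ on pairs of monomials by $\mu(m\otimes m')=mm'$ if $m,m'$ share no variable, and $\mu(m\otimes m')=0$ otherwise. Each squarefree monomial has at most $4^K$ preimages, so $\|\mu(Z)\|_2\le2^K\|Z\|_F$.

For $f\in\mathcal F_T$, $h\in\mathcal F_S$ and $j=\max T$, the following identity holds at sign vectors:

$$\langle\nabla_jf,\nabla_jh\rangle=\sum_{R:\ j\in R\subseteq S\cap T}\mu(f_R^\top h_R).\tag{9}$$

It suffices to check this for two monomials. Both sides vanish unless their greatest common divisor contains a variable of block $j$. In that case, both sides equal the product of the two monomials with that divisor removed from each.

Now let $f$ range over $\mathcal B_T$ and $h$ over $\mathcal B_S$, where $\max T=j<K$. There are three kinds of terms in (9).

- If $R=T=S$, the term is $\langle f,h\rangle$.
- If $R$ equals exactly one of $T,S$, the term vanishes by Lemma 4(2).
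- Otherwise, $\sum_{f,h}\|f_R^\top h_R\|_F^2=\operatorname{tr}(\rho_R^T\rho_R^S)\le C\sqrt r\,\gamma_{\max S}$.

Taking $\max S=j$ proves the first bound in (8). If $\max S=l>j$, the left side of (9) is linear in block $l$, and its coefficients are the entries of $A_j^\top X_{jl}$. This proves the second bound.

For the third bound, let $u,v$ be variables of block $j$. The corresponding entry of $X_{jl}X_{jl}^\top$ is

$$\sum_{\max S=l}\ \sum_{h\in\mathcal B_S}\langle\nabla_l\partial_uh,\nabla_l\partial_vh\rangle.$$

Fix $S$ and the supports $U,U'\subseteq S$ of $u,v$. Apply (9) in block $l$. Its terms are indexed by sets $R$ with $l\in R\subseteq S\setminus(U\cup U')$, so $S\setminus R$ belongs to $\mathcal S$ and is a proper subset of $S$.

The $(m,m')$ entry of $\sum_h(\partial_uh)_R^\top(\partial_vh)_R$ is the $(um,vm')$ entry of $\rho^S_{S\setminus R}$. Different tuples $(u,m,v,m')$ give different entries. So each choice of $S,U,U',R$ contributes at most $2^K\|\rho^S_{S\setminus R}\|_F\le C\gamma_l$. There are at most $C$ choices, and (8) follows.

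**The point moves little.** For $j<K$ and $l\le K$, set

$$\pi_j=\|P_j-A_jA_j^\top\|_2,\qquad d_l=\|A_l(\zeta)-A_l(\tilde\zeta)\|_2.$$

For any matrix $X$,

$$\|P_jX\|_F^2=\|A_j^\top X\|_F^2+\langle P_j-A_jA_j^\top,XX^\top\rangle.$$

Combining this with (7), (8) and the Cauchy–Schwarz inequality gives

$$d_l^2\le C\gamma_l\sum_{j<l}(\sqrt r+\pi_j).\tag{10}$$

To bound $\pi_j$, note that $A_j$ has at least as many rows as columns, because $z_S$ has $\dim\mathcal R_S$ coordinates. Let $O$ be a polar factor of $A_j$ with orthonormal columns. Both $\|A_j-O\|_F$ and $\|A_jA_j^\top-OO^\top\|_F$ are at most $\|A_j^\top A_j-I\|_F$.

Let $\tilde P$ project onto the column span of $A_j(\tilde\zeta)$. Since $\operatorname{rank}\tilde P\le\operatorname{rank}O$,

$$\|\tilde P-OO^\top\|_F^2\le2\|(I-\tilde P)O\|_F^2\le2\|O-A_j(\tilde\zeta)\|_F^2.$$

Also, $P_j-\tilde P$ is a projection of rank at most $r$. Therefore

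$$\pi_j\le\sqrt r+3\|A_j^\top A_j-I\|_2+2d_j\le C\sqrt r+2d_j.\tag{11}$$

Starting from $d_1=0$, inequalities (10) and (11) show inductively that $d_j,\pi_j\le C\sqrt r$ for $j<K$. One more use of (10) gives $d_K^2\le C/\sqrt a$. Choose $a$ so that $d_K\le1/5$. Since $g=\langle A_K,\zeta_K\rangle$ and $\tilde\zeta_K=\zeta_K$,

$$\|g(\zeta)-g(\tilde\zeta)\|_2=d_K\le1/5.$$

**Conclusion.** Suppose $\langle Y,L^{-1}Y\rangle\ge\nu^2$, since otherwise there is nothing to prove. Then $\|g(\zeta)\|_2^2=\langle Y,L^{-1}Y\rangle/\tau^2\ge1/2$. Hence $\|g(\tilde\zeta)\|_2\ge1/2$.

The polynomial $\tau g-Y$ lies in $\ker\phi_{[K]}$, so it vanishes at $\tilde\zeta$ by Lemma 4(1). So does $W$. By (6),

$$\tau/2\le\|\tau g(\tilde\zeta)\|_2=\|(Y-W)(\tilde\zeta)\|_2\le\|Y-W\|_F.$$

Take the infimum over $W$. ∎

From now on, fix $a\ge6\cdot2^K$ large enough for Lemma 3.

## D Proof of Theorem 1

Take $Y=W$ and a minimizer of $\Phi$. Lemmas 1–3 give

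$$\sum_{S\in\mathcal S}\operatorname{rank}\Gamma_S\le Cr,\qquad\langle W,L^{-1}W\rangle\le\nu^2.$$

For $S\in\mathcal S$, let $\Pi_S$ be the orthogonal projection of $\mathcal F_{[K]}$ onto $\mathcal R_S\otimes\mathcal F_{[K]\setminus S}$. We show that $H=\sum_S\Pi_S$ has a spectral gap by squaring it, as in Knabe (1988).

Let $S\ne T$. If they are disjoint, then $\Pi_S$ preserves the range of $\Pi_T$. So the two commute, and $\Pi_S\Pi_T\succeq0$. If they are nested, then $\Pi_S\Pi_T=0$ by Lemma 4(2).

In the remaining case, take $u=\sum_{f\in\mathcal B_S}f\otimes u_f$ and $v=\sum_{h\in\mathcal B_T}h\otimes v_h$ in the two ranges. A monomial occurring in both factors as $pqst$, with supports $S\setminus T$, $S\cap T$, $T\setminus S$ and the rest. Writing coefficients in brackets,

$$\langle u,v\rangle=\sum_{f,h,q,t}\Big(\sum_pf[pq]\,v_h[pt]\Big)\Big(\sum_sh[qs]\,u_f[st]\Big).$$

The Cauchy–Schwarz inequality and Lemmas 2 and 4 give

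$$|\langle u,v\rangle|\le\|\rho^S_{S\setminus T}\|_{S_\infty}^{1/2}\|\rho^T_{T\setminus S}\|_{S_\infty}^{1/2}\|u\|\|v\|\le\frac3a\|u\|\|v\|.$$

Hence $H^2\succeq(1-3\cdot2^K/a)H\succeq H/2$. Every nonzero eigenvalue of $H$ is at least $1/2$. By Lemma 4(1), the range of $H$ is $\ker\phi_{[K]}$.

The orthogonal projection of $W\in\mathcal F_{[K]}$ onto this kernel is $Z=W-\phi_{[K]}^\top L^{-1}W$. It satisfies $\|Z\|\le\|W\|_F$ and $\|W-Z\|\le\nu$. Put $Z_S=\Pi_SH^+Z$, where $H^+$ is the pseudoinverse. Then

$$Z=\sum_SZ_S,\qquad\sum_S\|Z_S\|^2=\langle Z,H^+Z\rangle\le2\|W\|_F^2.$$

Now set all $z$-variables to zero. This operation does not increase norms, respects products and fixes $W$. It maps $\mathcal R_S$ onto the range of $L_S^{-1}\Gamma_S^{1/2}$. So it maps $Z_S$ to a tensor $W^{(S)}$ whose $S$-unfolding has rank at most $\operatorname{rank}\Gamma_S$.

We have found a mixture within distance $\nu$ of $W$ that satisfies both required bounds. The mixtures satisfying these bounds form a compact set that does not depend on $\nu$. Let $\nu\to0$ along a convergent subsequence. ∎

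## E Proof of Theorem 2

We may assume $r\le n$. Compute a balanced point with $\nu=c\eta$.

**Rounding.** For $S\in\mathcal S$, let $Q_S$ project onto the eigenvectors of $\Theta_S$ with eigenvalue above $1/2$. Let $U_S$ be the range of $G_S=\Sigma_S^{1/2}Q_S\Sigma_S^{1/2}$. Then $\dim U_S\le2s_S\le Cr$. Also $\Gamma_S\preceq\frac12\Sigma_S+G_S$, so

$$\Sigma_S\preceq2L_S+2G_S.$$

Put $J_S=\sum_{\emptyset\ne R\subseteq S}U_R\otimes V_{S\setminus R}$. For singletons, $L_S=I$. For larger sets, $L_S\preceq\sum_{\emptyset\ne R\subsetneq S}\Sigma_R\otimes\Sigma_{S\setminus R}$. Induction on $|S|$ therefore gives $\Sigma_S\preceq CI+G_S'$, where $G_S'\succeq0$ has range in $J_S$.

Let $\hat W_0$ be the orthogonal projection of $Y$ onto $J_{[K-1]}\otimes V_K$. Linear least squares computes it as a mixture of total rank at most $Cr$. The residual $Z=Y-\hat W_0$ is annihilated by $G'_{[K-1]}\otimes I$, so $\langle Z,LZ\rangle\le C\|Z\|_F^2$. Moreover,

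$$\|Z\|_F^2=\langle Z,Y\rangle\le\langle Z,LZ\rangle^{1/2}\langle Y,L^{-1}Y\rangle^{1/2}.$$

Lemma 3 now gives $e:=\|Z\|_F\le C\max\{\nu,\operatorname{opt}_r(Y)\}$.

**Improving the constant.** If $e\le\operatorname{opt}_r(Y)$, then $\hat W_0$ suffices. Otherwise, consider any $W$ with $\operatorname{pr}(W)\le r$ and $\|Y-W\|_F\le e$. The tensor $W-\hat W_0$ has partition rank at most $Cr$ and norm at most $2e$. By Corollary 1, after splitting the pieces further, it lies in the convex hull $\mathcal C$ of the $r$-simple tensors of norm at most $Ce$.

Apply the Frank–Wolfe method to $\|Z-X\|_F^2$ over $X\in\mathcal C$, starting from zero. Each step adds one $r$-simple tensor, found by truncated SVD. After $T$ steps, the objective is within $4\operatorname{diam}(\mathcal C)^2/T$ of its minimum (Jaggi, 2013, Theorem 1). Thus

$$\|Y-\hat W_0-X_T\|_F^2\le\operatorname{opt}_r(Y)^2+Ce^2/T.$$

Take $T=\lceil C/\epsilon\rceil$ and return the better of $\hat W_0$ and $\hat W_0+X_T$.

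**Precision.** A move at most doubles each $\Sigma_S$. So, by Lemma 1, all these matrices stay between $I$ and $2^{\mathrm{poly}}I$. Store each $\Gamma_S$ and $G_S$ through a factor rounded to polynomially many bits.

The thresholds for moves and for balance differ by one, so approximate tests suffice. Rounding can be made to change $\Phi$ by less than $w_R/8$ per move, and $G_S$ by less than $1/4$ in spectral norm. This affects only the constants. The least squares problem is solved exactly over the rationals, and errors in truncated SVDs are absorbed into $\eta$. ∎

## F Proof of Theorem 3

We alternate between reducing the error and reducing the rank, as in Hegde et al. (2015). Let $C_1r$ be the rank bound of Theorem 2 for $\epsilon=1$, with $C_1$ an integer. Put $\kappa=\|\mathfrak X^*(\xi)\|_{(r)}$, and start from $W_0=0$.

Given $W_t$ of total rank at most $C_1r$, let $X_0=W^*-W_t$ and compute

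$$Z_0=\mathfrak X^*(y-\mathfrak X(W_t))=X_0+E.$$

By Corollary 1, $X_0$ is a sum of $r$-simple tensors of total norm at most $C\|X_0\|_F$. So (2) gives

$$\|E\|_{(r)}\le C\delta\|X_0\|_F+\kappa.\tag{12}$$

Let $k_i=2^i(C_1+1)r$. Choose an unfolding that attains $\|Z_i\|_{(k_i)}$, and let $P_i$ project onto its $k_i$ leading left singular vectors. Set $Z_{i+1}=(I-P_i)Z_i$ and $X_i=Z_i-E$. Then $\operatorname{pr}(X_i)\le k_i$ and

$$X_{i+1}=(I-P_i)X_i-P_iE.$$

Write $e_i=\|E\|_{(k_i)}$. Inequality (1) with $W=G=X_i$ gives

$$\|P_iX_i\|_F\ge\|X_i\|_{(k_i)}-2e_i\ge\|X_i\|_F/\Lambda-2e_i.$$

Therefore

$$\|X_{i+1}\|_F^2\le\Big(1-\frac1{2\Lambda^2}\Big)\|X_i\|_F^2+5e_i^2.$$

After a number $T$ of steps depending only on $K$,

$$\|X_T\|_F\le\tfrac1{12}\|X_0\|_F+C\|E\|_{(r)}.$$

The tensor $W_t+Z_0-Z_T$ is computable and equals $W^*-X_T$. Let $W_{t+1}$ be the output of Theorem 2 on it, with $\epsilon=1$ and precision $\eta/4$. By (12), for $\delta$ small enough,

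$$\|W_{t+1}-W^*\|_F\le3\|X_T\|_F+\frac\eta4\le\frac12\|W_t-W^*\|_F+C\kappa+\frac\eta4.$$

Finally, (1) and (12) at $t=0$ give $\|W^*\|_F\le C(\|\mathfrak X^*(y)\|_F+\kappa)$. So $C\log(2+\|\mathfrak X^*(y)\|_F/\eta)$ iterations suffice. ∎

## G Proof of Corollary 2

Every unfolding has at most $N/n$ rows and at most $N/n$ columns.

(a) A standard Gaussian matrix of this size has spectral norm at most $2\sqrt{N/n}+t$, except with probability $e^{-t^2/2}$. So the noise satisfies $\mathbb E\|E\|^2_{\underline{S_\infty/\infty}}\le C\sigma^2N/n$. Apply Theorem 3 with $\mathfrak X=I$ and $\eta\le\sigma$.

(b) Divide the revealed entries by $p$ and set the others to zero. The result is $W^*+E$, where the entries of $E$ are independent and centered. Their second moments are at most $\beta^2/p$, and their fourth moments are at most $16\beta^4/p^3$.

Latała (2005) shows that a matrix with independent centered entries has expected spectral norm at most a universal constant times

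$$\max_i\Big(\sum_j\mathbb EE_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EE_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EE_{ij}^4\Big)^{1/4}.$$

Since $pN\ge N/n\ge n^2$, this is at most $C\beta\sqrt{N/(pn)}$ for each unfolding. Apply Theorem 3 with $\mathfrak X=I$ and $\eta\le\beta$.

(c) The $m_1\times m_2$ matrices of rank at most $r$ and unit norm have a $1/8$-net of size at most $72^{(m_1+m_2+1)r}$ (Candès and Plan, 2011, Lemma 3.1). The difference of two such matrices is a sum of two orthogonal matrices of rank at most $r$. So, for each pair of unfoldings, the supremum in (2) over unit tensors is at most twice the maximum over the two nets.

For a fixed pair of unit tensors, the deviation exceeds $\delta/2$ with probability at most $4e^{-c\delta^2m}$. A union bound proves (2) when $m\ge CrN/n$.

Given $\xi$, the tensor $\mathfrak X^*(\xi)$ has independent $\mathcal N(0,\|\xi\|^2/m)$ entries. Also $\|\xi\|^2\le2\sigma^2m$, except with probability $e^{-cm}$. The spectral norm bound used in (a) and Theorem 3 complete the proof. ∎
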